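# THE MAXIMUM PRINCIPLE FOR ALL LIPSCHITZ SELECTIONS DOES NOT IMPLY THE HAMILTONIAN INCLUSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We compare two tests of optimality for Lipschitz differential inclusions with compact convex values. One uses the Euler or the Hamiltonian inclusion. The other applies the maximum principle, with Clarke's generalized gradient, to every Lipschitz selection through the given arc. If the normal cones to the velocity sets along the arc have dimension at most one, the second test implies the first. The principal result is that this bound is exact. For any compact convex set and any of its points with a normal cone of dimension at least two, we construct a problem and an arc, having that velocity set and that velocity, which passes the test for all selections and violates even Clarke's Hamiltonian inclusion. The cost is linear and the end points are free. An autonomous piecewise linear example in the plane is also given. Finally, the Euler inclusion follows if every finite family of selections has common multipliers, but no fixed bound on the size of the family is sufficient.

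## 1. Introduction

There are two ways to test a solution $x_*(\cdot)$ of a convex valued differential inclusion $\dot x\in F(t,x)$ for optimality. The first works with $F$ itself, or with its Hamiltonian $H(t,x,p)=\max\{p\cdot v: v\in F(t,x)\}$. It asks for an adjoint arc satisfying Clarke's inclusion [3]

$$(-\dot p,\dot x_*)\in\partial_cH(t,x_*,p),\tag{1.1}$$

or the Euler inclusion of Smirnov [12] and Loewen and Rockafellar [8],

$$\dot p\in\operatorname{conv}\{w:(w,p)\in N(\operatorname{Graph}F(t,\cdot),(x_*,\dot x_*))\},\tag{1.2}$$

or the Hamiltonian inclusion of Ioffe [5] and Loewen and Rockafellar [9],

$$-\dot p\in\operatorname{conv}\{w:(w,\dot x_*)\in\partial H(t,x_*,p)\}.\tag{1.3}$$

Here $\partial$ and $N$ are the limiting subdifferential and normal cone, and $\partial_c$ is the generalized gradient. It was shown in [5] that (1.2) implies (1.3), which in turn implies (1.1). Later work, notably [4, 14], weakened the Lipschitz assumptions and clarified the role of convexity.

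The second way is due to Kaśkosz and Łojasiewicz [6]; see also [10, 16]. One takes a selection $f(t,x)\in F(t,x)$ which is Lipschitz in $x$ and generates $x_*(\cdot)$, and writes the adjoint inclusion of the nonsmooth maximum principle,

$$-\dot p\in\partial_c\big(p\cdot f(t,\cdot)\big)(x_*).\tag{1.4}$$

An optimal arc must have multipliers for *every* such $f$. This test includes the maximum principle for every representation of $F$ as a control system that is Lipschitz in the state.

The relation between the two approaches is one of the main themes of [5]. There the maximum principle is derived from the Euler condition, and it is observed that, in view of [15], each of the two theorems can be deduced from the other. That equivalence does not tell us which test rejects more arcs in a given problem. An example in [6] shows that a selection can reject an arc accepted by (1.1). Ioffe points out that the reverse can happen for a prescribed family of vector fields, and that no analytic procedure for producing good selections is available [5, §1].

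This leaves the following question. *Can every arc rejected by (1.1), (1.2) or (1.3) also be rejected by a well chosen selection?* A positive answer would strengthen the equivalence considerably: for convex valued Lipschitz inclusions, the whole content of the Euler and Hamiltonian conditions could be recovered, arc by arc, from (1.4).

We show that the answer is negative, and we determine the velocity sets for which it is so. What matters is the dimension of the normal cone to $F(t,x_*(t))$ at $\dot x_*(t)$. For one normal direction, an explicit selection reproduces the Euler inclusion with any desired accuracy. For two independent directions this may be impossible. We then arrange two routes for the adjoint arc, both closed to (1.1), in such a way that every selection leaves one of them open. We know of no earlier example in which (1.1) rejects an arc that all selections accept.

The results concern the maximum principle in the form (1.4), which is that of [6] and [5, Theorem 5]. Versions based on other generalized derivatives, such as [13], are not considered.

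Section 2 contains the statements and Section 3 the facts of nonsmooth analysis that we use. The main example is constructed in Section 4. Section 5 is devoted to selections adapted to a normal vector, and Section 6 to the positive results. Further examples are collected in Section 7.

## 2. Statements of the main theorems

We write $B$ for the closed unit ball, $e_i$ for the coordinate vectors, $\sigma_K$ for the support function of $K$, and $a^+=\max\{a,0\}$. Consider the problem

$$\text{minimize } l(x(0),x(T))\quad\text{subject to}\quad \dot x\in F(t,x),\quad (x(0),x(T))\in S,\tag{P}$$

and fix an admissible $x_*(\cdot)\in W^{1,1}$. The following hypotheses are assumed throughout.

- **(A₁)** $l$ is Lipschitz near $(x_*(0),x_*(T))$, and $S\subset\mathbb R^{2n}$ is closed.
- **(A₂)** $F$ has nonempty compact convex values and is measurable in $t$. There are $\varepsilon_0>0$ and a summable $k(t)>0$ such that $F(t,x)\subset F(t,x')+k(t)|x-x'|B$ for $x,x'\in x_*(t)+\varepsilon_0B$.

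Let
$$N(t)=\{p:\ p\cdot(v-\dot x_*(t))\le0\ \text{ for all } v\in F(t,x_*(t))\}.$$
A *pair of multipliers* is a nonzero pair $(\lambda,p(\cdot))\in[0,\infty)\times W^{1,1}$ satisfying the maximum condition and the transversality condition:

$$p(t)\in N(t)\ \text{ a.e.},\tag{2.1}$$

$$(p(0),-p(T))\in\lambda\,\partial l(x_*(0),x_*(T))+N(S,(x_*(0),x_*(T))).\tag{2.2}$$

A *selection* is a mapping $f(t,x)\in F(t,x)$, defined in a tube about $x_*(\cdot)$, measurable in $t$, Lipschitz in $x$ with a summable constant, and such that $f(t,x_*(t))=\dot x_*(t)$ a.e. The tube and the constant may depend on $f$.

We call $x_*(\cdot)$

- a *Hamiltonian extremal* if some pair of multipliers satisfies (1.1);
- an *Euler extremal* if some pair of multipliers satisfies (1.2);
- a *selection extremal* if for every selection $f$ some pair of multipliers satisfies (1.4).

By [5, Theorems 1 and 2], a local minimizer in $W^{1,1}$ is an Euler extremal, and every Euler extremal is a Hamiltonian extremal. So an arc that is not a Hamiltonian extremal fails all three conditions (1.1)–(1.3) and is not a local minimizer.

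**Theorem 1.** *Let $C\subset\mathbb R^n$ be compact and convex, and let the normal cone to $C$ at $\bar v\in C$ have dimension at least two. Then there is a problem (P), with $T=4$, $l$ linear, $S=\mathbb R^{2n}$, and $F$ globally Lipschitz in $x$ uniformly in $t$, such that for $x_*(t)=t\bar v$:*

(a) *$F(t,x_*(t))=C$ for all $t$;*

(b) *$x_*(\cdot)$ is a selection extremal, with $\lambda=1$ for every selection;*

(c) *$x_*(\cdot)$ is not a Hamiltonian extremal.*

**Theorem 2.** *Assume (A₁) and (A₂). Then $x_*(\cdot)$ is an Euler extremal in each of the following cases:*

(a) *it is a selection extremal and $\dim N(t)\le1$ a.e.;*

(b) *for every finite family of selections there is one pair of multipliers satisfying (1.4) for all members of the family.*

Theorems 1 and 2(a) together give a criterion. Every selection extremal with velocity $\bar v$ and velocity set $C$ is an Euler extremal, whatever the problem, if and only if the normal cone to $C$ at $\bar v$ has dimension at most one. The same criterion holds for (1.1) and for (1.3).

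In particular, selections suffice when $n=1$ and when the velocity sets along the arc are convex bodies with $C^1$ boundaries. Any edge or corner, however flat, allows a counterexample. If $C$ has nonempty interior, then so do all values of the mapping constructed in Theorem 1.

That mapping depends on time and oscillates infinitely often near the arc. Neither feature is needed for the phenomenon to occur.

**Theorem 3.** *There is an autonomous, positively homogeneous, Lipschitz mapping $F$ on $\mathbb R^2$, whose values are points or segments with piecewise linear end points, with the following property. For $T=9$, a linear $l$ and $S=\mathbb R^4$, the zero arc is a selection extremal and is not a Hamiltonian extremal.*

The last theorem shows that Theorem 2(b) is also exact.

**Theorem 4.** *There is a mapping $F$ on $[0,4]\times\mathbb R^3$, satisfying (A₂) along the zero arc, with the following property. For every $m$ there is a linear cost such that, with $S=\mathbb R^6$, any $m$ selections have a common pair of multipliers, while the zero arc is not a Hamiltonian extremal.*

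## 3. The apparatus: adjoint mappings

The three notions of extremal are preserved by invertible linear changes of coordinates. They are also preserved when $F$ is replaced by $F(t,x_*(t)+x)-\dot x_*(t)$ and $l$, $S$ are translated accordingly. From now on, therefore, $x_*\equiv0$. The facts below can be found in [3, Chapter 2] and [11].

Inclusion (1.4) reads $\dot p\in P_f(t,p)$, where
$$P_f(t,p)=\partial_c\big(-p\cdot f(t,\cdot)\big)(0).$$
The support function of this compact convex set is

$$h_f(t,p,\xi)=\limsup_{x\to0,\ r\downarrow0}\frac{p\cdot\big(f(t,x)-f(t,x+r\xi)\big)}{r}.\tag{3.1}$$

It is measurable in $t$ and continuous in $(p,\xi)$.

The generalized gradient of a Lipschitz function is the convex hull of the limits of its gradients, and any null set may be ignored in forming the limits. This has two consequences.

- $P_f(t,p)$ contains every limit of averages of $\nabla_x(-p\cdot f)$ over sets of positive measure shrinking to the origin.
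- Inclusion (1.1) implies

$$\dot p(t)\in\operatorname{conv}\Big\{\lim\big(-\nabla_xH(t,x_j,p_j)\big):\ (x_j,p_j)\to(0,p(t))\Big\}.\tag{3.2}$$

In particular, (1.1) gives $|\dot p|\le k(t)|p|$. Hence, if $S=\mathbb R^{2n}$, a pair of multipliers satisfying (1.1) has $\lambda>0$, and we may take $\lambda=1$.

Denote the right side of (1.2) by $W(t,p)$. The mapping $W(t,\cdot)$ is positively homogeneous, has closed graph and convex values, and satisfies $W(t,p)\subset k(t)|p|B$. The same is true of $P_f(t,\cdot)$, with the Lipschitz constant of $f$ in place of $k$.

Call a pair of multipliers *normalized* if $\lambda+\max|p(t)|=1$. We shall use the following standard consequence of the Dunford–Pettis and Mazur theorems (cf. [5, §4.3]).

**Lemma 1.** *Let $A$ be $W$ or $P_f$. Let $(\lambda_j,p_j)$ be normalized pairs of multipliers such that the $|\dot p_j|$ have a summable majorant and $\operatorname{dist}(\dot p_j(t),A(t,p_j(t)))\to0$ a.e. Then a subsequence converges uniformly to a normalized pair of multipliers $(\lambda,p)$ with $\dot p\in A(t,p)$ a.e.*

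## 4. Proof of Theorem 1

### 4.1. The problem

We may assume that $\bar v=0$. Choose coordinates in which the normal cone $N$ to $C$ at zero contains $e_2+4e_1$ and $e_2-4e_1$. Then

$$ae_1+be_2\in N\ \text{ if } |a|\le4b,\qquad\qquad y_2\ge4|y_1|\ \text{ for } y\in-C.\tag{4.1}$$

We need two Lipschitz functions of one variable, both vanishing at zero:
$$\omega(z)=z\sin\log\log(3+1/|z|),\qquad s(z)=\operatorname{dist}\big(z,\{3^{j}:j\in\mathbb Z\}\big).$$
They have the following properties:

$$\limsup_{z\to0}|\omega'(z)|=1,\qquad \limsup_{r\downarrow0}\frac{\pm\,\omega(rz)}r=|z|;\tag{4.2}$$

$$s\ge0,\qquad |s'|\le1,\qquad s(r)=0\ \text{ and }\ s(2r)=r\quad\text{for } r=3^{-j}.\tag{4.3}$$

Set $F(t,x)=C-G(t,x)$, where
$$G(t,x)=\begin{cases}\{\omega(x_1)e_2\},& t\in[0,1)\cup[3,4],\\ s(x_2)\,\{e_2+\theta e_1:|\theta|\le1\},& t\in[1,2),\\ \{2\omega(x_2)e_1\},& t\in[2,3),\end{cases}$$
and let the cost be $x_2(0)-\frac{19}6x_2(4)$. Then $F(t,0)=C$, which is (a). For $\lambda=1$ the transversality condition is

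$$p(0)=e_2,\qquad p(4)=\tfrac{19}6e_2.\tag{4.4}$$

### 4.2. The Hamiltonian inclusion fails

In the three cases of the definition of $G$, the function $\sigma_C(p)-H(t,x,p)$ equals, respectively,
$$p_2\,\omega(x_1),\qquad (p_2-|p_1|)\,s(x_2),\qquad 2p_1\,\omega(x_2).$$
By (3.2), (4.2) and (4.3), any solution of (1.1) satisfies
$$\begin{aligned}&|\dot p_1|\le|p_2|,&&\dot p_2=0&&\text{on }[0,1]\cup[3,4],\\ &\dot p_1=0,&&|\dot p_2|\le\big|p_2-|p_1|\big|&&\text{on }[1,2],\\ &\dot p_1=0,&&|\dot p_2|\le2|p_1|&&\text{on }[2,3].\end{aligned}$$

Let $p(0)=e_2$ and $\alpha=|p_1(1)|$. Then $\alpha\le1$ and $p_2(1)=1$. Gronwall's inequality on $[1,2]$ gives $p_2(2)-\alpha\le3(1-\alpha)$. Therefore
$$p_2(4)=p_2(3)\le\alpha+3(1-\alpha)+2\alpha=3<\tfrac{19}6 .$$
This contradicts (4.4) and proves (c).

### 4.3. Every selection leaves one route open

Let $f$ be any selection, and put $u=-f$. Then $u(t,0)=0$ and $u(t,x)\in G(t,x)-C$, so that

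$$p\cdot u(t,x)\ge\min\{p\cdot g:g\in G(t,x)\}\qquad\text{for }p\in N.\tag{4.5}$$

Take $x=0$ in (3.1) and use (4.2) and (4.5). We find, for $p\in N$,

$$\begin{aligned}&[-1,1]\,p_2e_1\subset P_f(t,p)&&\text{on }[0,1]\cup[3,4],\\ &0\in P_f(t,p)\ \text{ if }p_2\ge|p_1|&&\text{on }[1,2],\\ &[-2,2]\,p_1e_2\subset P_f(t,p)&&\text{on }[2,3].\end{aligned}\tag{4.6}$$

On $[1,2]$, a solution of (1.1) which starts at $e_2+e_1$ or at $e_2-e_1$ cannot move. The next lemma shows that no selection can hold the adjoint arc at both points. Its constant does not depend on the Lipschitz constant of $f$.

**Lemma 2.** *For almost every $t\in[1,2]$ there is a sign $\kappa=\pm1$ such that*

$$\tfrac13e_2\in P_f(t,\kappa e_1+be_2)\qquad\text{for all }b\in[1,\tfrac76].\tag{4.7}$$

*Proof.* Fix $t$, drop it from the notation, and suppose that both signs fail. By separation there are vectors
$$p=e_1+be_2,\qquad p'=-e_1+b'e_2,\qquad b,b'\in[1,\tfrac76],$$
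and directions $\xi,\xi'$ such that
$$h:=h_f(p,\xi)<\xi_2/3,\qquad h':=h_f(p',\xi')<\xi_2'/3.$$
By (4.6), $h,h'\ge0$. So we can rescale the directions to have $\xi_2=\xi'_2=1$, and then $h,h'<1/3$.

Let $r=3^{-j}\to0$. Since $s(r)=0$, both $u(r\xi)$ and $u(r\xi')$ belong to $-C$. By (4.1), for $y\in-C$ the numbers $p\cdot y$ and $p'\cdot y$ lie between $\frac34y_2$ and $\frac32y_2$, so each is at most twice the other. Consequently
$$p\cdot u(r\xi')\le2p'\cdot u(r\xi')\le2h'r+o(r),\qquad p'\cdot u(r\xi)\le2p\cdot u(r\xi)\le2hr+o(r).$$

Now put $z=r\xi+r\xi'$, and apply (3.1) with base points $r\xi'$ and $r\xi$:
$$\begin{aligned}p\cdot u(z)&\le p\cdot u(r\xi')+hr+o(r)\le(h+2h')r+o(r),\\ p'\cdot u(z)&\le p'\cdot u(r\xi)+h'r+o(r)\le(2h+h')r+o(r).\end{aligned}$$
The sum of the left sides is $(b+b')u_2(z)$. Since $z_2=2r$, we have $u_2(z)\ge s(2r)=r$. It follows that $2\le3(h+h')<2$, a contradiction. ∎

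### 4.4. Completion of the proof

For each sign, the set of $t$ at which (4.7) holds is measurable, because it is described by countably many inequalities for $h_f$. By Lemma 2 there are a sign $\kappa$ and a set $E\subset[1,2]$ of measure $1/2$ on which (4.7) holds. Define
$$p(t)=\begin{cases}\kappa t\,e_1+e_2,&0\le t\le1,\\ \kappa e_1+\big(1+\frac13\operatorname{meas}(E\cap[1,t])\big)e_2,&1\le t\le2,\\ \kappa e_1+\big(\frac76+2(t-2)\big)e_2,&2\le t\le3,\\ \kappa(4-t)e_1+\frac{19}6e_2,&3\le t\le4.\end{cases}$$
This arc lies in $N$ by (4.1) and satisfies (4.4). It solves $\dot p\in P_f(t,p)$ by (4.6) and (4.7). This proves (b) and the theorem. ∎

## 5. Selections adapted to a normal vector

In this section $F$ does not depend on $t$. It is defined on a ball $U$ about the origin, has nonempty compact convex values and Lipschitz constant one, and $0\in F(0)$. A general constant $k$ is reduced to this case by passing to $F/k$. A selection is a Lipschitz mapping $f(x)\in F(x)$ on $U$ with $f(0)=0$. We write $N$, $W(p)$ and $P_f(p)$ without the time variable.

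### 5.1. Averaged projections

Let $d(x,y)=\operatorname{dist}(y,F(x))$, and let $\pi(x,y)$ be the point of $F(x)$ nearest to $y$. Recall that $d^2/2$ is continuously differentiable in $y$, with gradient $y-\pi$. For a unit vector $p$ and $\tau\ge0$, set

$$f_\tau(x)=\operatorname*{avg}_{u\in B}\ \pi\big(x,|x|(\tau p+u)\big),\tag{5.1}$$

where avg denotes the mean value. This is a variant of the Steiner point construction (cf. [1, Chapter 9]).

Clearly $f_\tau(x)\in F(x)$ and $f_\tau(0)=0$. By the divergence theorem,
$$f_\tau(x)=\tau|x|p-\frac n{2|x|}\operatorname*{avg}_{|u|=1}\ d\big(x,|x|(\tau p+u)\big)^2\,u .$$
The function being squared vanishes at $x=0$ and has Lipschitz constant $\tau+2$. Its square divided by $|x|$ therefore has Lipschitz constant $3(\tau+2)^2$. Thus $f_\tau$ is a selection with constant $\tau+\frac32n(\tau+2)^2$. In particular $f_0$, which does not depend on $p$, has constant $6n$.

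### 5.2. One normal vector

We now average in $\log\tau$, so that the unwanted terms in the derivative of $p\cdot f_\tau$ reduce to boundary terms.

**Proposition 1.** *Let $p\in N$, $|p|=1$ and $\varepsilon>0$. For all sufficiently large $M$, the selection*
$$f=\frac1{\log M}\int_M^{M^2}f_\tau\,\frac{d\tau}\tau$$
*satisfies $P_f(p)\subset W(p)+\varepsilon B$.*

*Proof.* Put $L=\log M$ and
$$E(x,r,\rho)=\operatorname*{avg}_{u\in B}\ \frac{d(x,rp+\rho u)^2-r^2}{2r}.$$
Since $u$ has mean zero, $\partial_r(rE)=-\operatorname{avg}\,p\cdot\pi(x,rp+\rho u)$. Integrating with respect to $dr/r$, we get $-p\cdot f(x)=\Phi(x,|x|)$ for $x\ne0$, where

$$L\,\Phi(x,\rho)=\int_{M\rho}^{M^2\rho}E(x,r,\rho)\frac{dr}r+E(x,M^2\rho,\rho)-E(x,M\rho,\rho).\tag{5.2}$$

We work in the region $|x|<2\rho$, $M\rho\le r\le M^2\rho$, with $M\ge6$. The constants in $O(\cdot)$ are absolute.

*Step 1: the normal at the projection.* Let $y=rp+\rho u$. As $p\in N$, we have $d(0,rp)=r$ and $p\cdot\pi(x,y)\le|x|$. Therefore

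$$r-3\rho\le p\cdot(y-\pi)\le d\le r+3\rho .\tag{5.3}$$

For the unit vector $\nu=(y-\pi)/d$, this gives $1-p\cdot\nu\le6/M$. Hence
$$|\nu-p|=O(M^{-1/2}),\qquad d/r=1+O(M^{-1}).$$

*Step 2: dependence on $\rho$.* By (5.3), $E=O(\rho)$ and
$$\partial_rE=\operatorname{avg}\frac{p\cdot(y-\pi)-r}r-\frac Er=O(\rho/r).$$
Since $p\cdot u$ has mean zero, Step 1 also gives
$$\partial_\rho E=\operatorname{avg}\ \frac dr\,\nu\cdot u=O(M^{-1/2}).$$
Differentiate (5.2) with respect to $\rho$. The limits of integration and the last two terms contribute $O(1)$, and the integrand contributes $O(LM^{-1/2})$. Thus

$$\partial_\rho\Phi=O(1/L).\tag{5.4}$$

*Step 3: dependence on $x$.* Suppose $d(\cdot,y)$ has gradient $w$ at $x$, so that $|w|\le1$. On the graph of $F$ we have $d(x',y)\le|y-v'|$, with equality at $(x',v')=(x,\pi)$. Expanding both sides to first order shows that $(w,\nu)$ is a Fréchet normal to the graph at $(x,\pi)$.

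By the closedness of the limiting normal cone, there is an $\eta>0$ such that $w\in W(p)+\frac\varepsilon3B$ whenever $|x|$, $|\pi|$ and $|\nu-p|$ are at most $\eta$. Also $|\pi|\le|y|+d=O(M^2\rho)$. So we may choose first $M$ large and then $\rho$ small to ensure that
$$\frac dr\,w\in K:=W(p)+\tfrac{2\varepsilon}3B .$$

The vector $(d/r)w$ is the $x$-gradient of the function averaged in $E$. Hence $E(\cdot,r,\rho)$ has Lipschitz constant $2$ on the ball $|x|<2\rho$, and its increment from $x$ to $x'$ is at most $\sigma_K(x'-x)$. By (5.2),
$$\Phi(x',\rho)-\Phi(x,\rho)\le\sigma_K(x'-x)+(4/L)|x'-x| .$$

Together with (5.4), this shows that all gradients of $\Phi(x,|x|)$ at small $x\neq0$ lie in $K+O(1/L)B$. For large $M$ they lie in the compact convex set $W(p)+\varepsilon B$. ∎

### 5.3. Two opposite normal vectors

When $N$ is a line, one selection must serve both of its directions. We obtain it by a sandwich argument with infimal convolution, in the spirit of [7].

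**Proposition 2.** *Let $N=\mathbb Rp$, $|p|=1$ and $\varepsilon>0$. Then there is a selection $f$ with $P_f(p)\subset W(p)+\varepsilon B$ and $P_f(-p)\subset W(-p)+\varepsilon B$.*

*Proof. Step 1: the section by the normal line.* The set $F(0)$ lies in $p^\perp$ and contains a ball of $p^\perp$ of some radius $\eta>0$ about zero. For $q\perp p$ and $x\in U$ with $|x|\le\eta/2$, we therefore have
$$H(x,q)\ge0,\qquad H(x,q\pm p)\ge\tfrac\eta2|q|-|x|,\qquad H(x,\pm p)\le|x| .$$
Define
$$b(x)=\min_{q\perp p}H(x,q+p),\qquad a(x)=-\min_{q\perp p}H(x,q-p).$$
The minima are attained with $|q|\le4|x|/\eta$. So $a$ and $b$ are Lipschitz near zero, and $a(0)=b(0)=0$. Subadditivity of $H(x,\cdot)$ gives $a\le b$. The description of $F(x)$ by its support function shows that $\tau p\in F(x)$ exactly when $a(x)\le\tau\le b(x)$.

*Step 2: the gradients of $a$ and $b$.* Let $b$ be differentiable at a small $x\ne0$. Put $v=b(x)p$ and $\mu=8|x|/\eta$. If $x'$ is near $x$ and $v'\in F(x')$, we use the minimizing $q$ for $b(x')$ to get
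$$p\cdot v'\le b(x')+\mu|v'-v|\le b(x)+\nabla b(x)\cdot(x'-x)+\mu|x'-x|+\mu|v'-v| .$$
Equality holds throughout at $(x,v)$. By the necessary condition for a minimum of a Lipschitz function on a closed set, $(-\nabla b(x),p)$ is within $2\mu$ of $N(\operatorname{Graph}F,(x,v))$. Letting $x\to0$, and arguing in the same way for $a$, we obtain

$$-\partial_cb(0)\subset W(p),\qquad \partial_ca(0)\subset W(-p).\tag{5.5}$$

*Step 3: a function between $a$ and $b$.* Put
$$K_a=\partial_ca(0)+\varepsilon B,\qquad K_b=\partial_cb(0)+\varepsilon B,\qquad K=K_a\cap K_b.$$
Near zero, the increments of $a$ and $b$ are majorized by $\sigma_{K_a}$ and $\sigma_{K_b}$. Since $b-a$ has a minimum at zero, $\partial_ca(0)$ and $\partial_cb(0)$ have a common point $w_0$. So $K\supset w_0+\varepsilon B$.

By the formula for the support function of an intersection, every $\zeta$ can be written as $\zeta_a+\zeta_b$ with
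$$\sigma_K(\zeta)=\sigma_{K_a}(\zeta_a)+\sigma_{K_b}(\zeta_b)\ge w_0\cdot\zeta+\varepsilon(|\zeta_a|+|\zeta_b|).$$
In particular, $\zeta_a$ and $\zeta_b$ are small when $\zeta$ is. For $x,y$ in a sufficiently small closed ball $U'$ about zero and $\zeta=y-x$, it follows that
$$a(y)\le a(x+\zeta_b)+\sigma_{K_a}(\zeta_a)\le b(x+\zeta_b)+\sigma_{K_a}(\zeta_a)\le b(x)+\sigma_K(y-x).$$
Hence the function
$$c(y)=\min_{x\in U'}\{b(x)+\sigma_K(y-x)\}$$
satisfies $a\le c\le b$ on $U'$. Its increments are majorized by $\sigma_K$, so $\partial_cc(0)\subset K$.

By (5.5), $f(x)=c(x)p$ has the required properties near zero. We extend it to $U$ by joining it to $f_0$ with a Lipschitz partition of unity, which is possible because the values of $F$ are convex. ∎

## 6. Proof of Theorem 2

### 6.1. Dependence on time

Let $q(t)\in N(t)$ be measurable, with $|q(t)|\le1$. Put $Q(t)=\{q(t),-q(t)\}$ if $N(t)=\mathbb Rq(t)$, and $Q(t)=\{q(t)\}$ otherwise.

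**Lemma 3.** *For every $j\ge1$ there are a selection $f^j$ and a set $Z_j\subset[0,T]$ of measure at most $2^{-j}$ such that*

$$P_{f^j}(t,p)\subset W(t,p)+j^{-1}k(t)B\qquad\text{for }p\in Q(t),\ t\notin Z_j,\tag{6.1}$$

*and $f^j(t,\cdot)$ has Lipschitz constant $6nk(t)$ for $t\in Z_j$.*

*Proof.* Let $\Gamma(t)\subset C(\varepsilon_0B,\mathbb R^n)$ consist of the Lipschitz selections of $F(t,\cdot)$ which vanish at zero and satisfy the inclusion in (6.1). By Propositions 1 and 2 and homogeneity, $\Gamma(t)\ne\emptyset$ a.e. (If $q(t)=0$, any selection will do.)

The graph of $\Gamma$ is measurable for the product of the Lebesgue and Borel σ-algebras, for the following reasons.

- The Lipschitz mappings form a σ-compact set.
- The selection property need only be checked at rational $x$.
- The inclusion in (6.1) amounts to inequalities between support functions in rational directions. The expression (3.1) is Borel in $(f,p)$. The sets $W(t,\pm q(t))$ are measurable in $t$, because so are the limiting normal cones [11, Theorem 14.26].

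Aumann's theorem [2, Theorem III.22] now gives a measurable choice of $f^j(t,\cdot)\in\Gamma(t)$. Its Lipschitz constant is finite and measurable, and hence bounded outside a set $Z_j$ of measure at most $2^{-j}$. On $Z_j$, replace it by $k(t)$ times the selection $f_0$ of $F(t,\cdot)/k(t)$. The latter is measurable in $t$ by (5.1). ∎

### 6.2. Proof of (a)

Choose $q(t)$ to be a unit vector of $N(t)$ when $N(t)\ne\{0\}$, and zero otherwise. As $\dim N(t)\le1$, every element of $N(t)$ is a nonnegative multiple of an element of $Q(t)$.

Let $(\lambda_j,p_j)$ be a normalized pair of multipliers for $f^j$. By (2.1) and Lemma 3, $|\dot p_j|\le6nk(t)$. Almost every $t$ belongs to only finitely many $Z_j$, so (6.1) gives
$$\operatorname{dist}\big(\dot p_j(t),W(t,p_j(t))\big)\to0\quad\text{a.e.}$$
Lemma 1 yields a pair of multipliers satisfying (1.2).

### 6.3. Proof of (b)

For a selection $f$, let $\Lambda(f)$ be the set of normalized pairs of multipliers satisfying (1.4). By Lemma 1 it is compact in the uniform topology. By assumption these sets have the finite intersection property, so some $(\lambda,p)$ belongs to all of them.

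Apply Lemma 3 with $q=p$. Since $(\lambda,p)\in\Lambda(f^j)$ for every $j$,
$$\dot p(t)\in W(t,p(t))+j^{-1}k(t)B\quad\text{for a.e. }t\notin Z_j .$$
Letting $j\to\infty$, we obtain (1.2). ∎

## 7. Further examples

### 7.1. An autonomous inclusion in the plane: proof of Theorem 3

Let $\mathbf 1=(1,1)$ and $\Delta=\operatorname{conv}\{e_1,e_2\}$. Define

$$F(x)=-(x_2^+,x_1^+)-2g(x)\Delta,\qquad g(x)=\big(-x_1-x_2-2|x_1-x_2|\big)^+ .\tag{7.1}$$

The function $g$ vanishes outside a cone lying strictly inside the negative quadrant. Take the cost $\mathbf 1\cdot(x(0)+x(9))$. Since $F(0)=\{0\}$, condition (2.1) is automatic. For $\lambda=1$, condition (2.2) reads
$$p(0)=\mathbf 1,\qquad p(9)=-\mathbf 1 .$$

*The Hamiltonian inclusion.* We have
$$-H(x,p)=p_1x_2^++p_2x_1^++2g(x)\min\{p_1,p_2\},$$
and the partial derivatives of $g$ are bounded by $3$. By (3.2), $\dot p_i\ge-6p_i$ as long as both coordinates are positive. So a solution of (1.1) which starts in the open positive quadrant stays there, and cannot reach $-\mathbf 1$.

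*The selections.* Let $f$ be any selection. The mapping $F$ is single valued and linear on each of the three quadrants other than the negative one, and equals $\{0\}$ on an open cone within the negative quadrant. Hence

$$(p_2,0),\quad(0,p_1),\quad(p_2,p_1),\quad(0,0)\ \in P_f(t,p).\tag{7.2}$$

Next consider the triangle $\{x\le0,\ x_1+x_2\ge-r\}$. The selection vanishes on its two legs. By the divergence theorem, the average of $\nabla_x(-p\cdot f)$ over the triangle is $-(\theta_r\cdot p)\mathbf 1$, where
$$\theta_r=-\frac2r\int_0^1f\big(t,-r(z,1-z)\big)\,dz .$$
Since $\int_0^1g(-(z,1-z))\,dz=\frac14$, we have $\theta_r\in\Delta$. Letting $r\to0$, we find $\theta(t)\in\Delta$ with

$$-(\theta(t)\cdot p)\,\mathbf 1\in P_f(t,p)\qquad\text{for all }p.\tag{7.3}$$

By (3.1), this relation consists of countably many inequalities which are linear in $\theta$ and measurable in $t$. So $\theta(\cdot)$ can be chosen measurable.

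Put $\mu=\int_1^3\exp(t-3)\,dt$, so that $\frac56<\mu<1$. The problem is symmetric in the two coordinates, and we may assume that $\int_1^3\exp(t-3)\,\theta_1(t)\,dt\ge\mu/2$. Construct $p(\cdot)$ in five steps.

1. On $[0,1]$ use $\dot p=(p_2,0)$ to go from $\mathbf 1$ to $(2,1)$.
2. On $[1,3]$ use the velocity (7.3). Then $p=(2,1)-c(t)\mathbf 1$, where $\dot c=1+\theta_1-c$ and $c(1)=0$. Thus $\frac32\mu\le c(3)\le2\mu$, and $p(3)=(1-\delta,-\delta)$ with $\frac14\le\delta\le1$.
3. Use $\dot p=(p_2,0)$ for time $1/\delta\le4$ to reach $-\delta\mathbf 1$.
4. Use $\dot p=(p_2,p_1)$ for time $\log(1/\delta)<2$ to reach $-\mathbf 1$.
5. Use $\dot p=0$ until $t=9$.

By (7.2) and (7.3), this arc satisfies (1.4). ∎

### 7.2. Fixed end points

The two tests also disagree about normality. Extend (7.1) from $[0,9]$ to $[-1,10]$ by setting
$$F=\{v\in B:\mathbf 1\cdot v\le0\}\ \text{ for }t<0,\qquad F=\{v\in B:\mathbf 1\cdot v\ge0\}\ \text{ for }t>9,$$
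and fix both end points at zero.

A solution of (1.1) and (2.1) is constant on the added intervals, with $p(0)\in\mathbb R_+\mathbf 1$ and $p(9)\in-\mathbb R_+\mathbf 1$. By §7.1 and the bound $|\dot p|\le k|p|$, it vanishes identically. So the problem is normal in the sense of [5, §7.3].

On the other hand, extend the arc of §7.1 by constants. On the added intervals, $p\cdot f(t,\cdot)$ has a maximum at zero, so $0\in P_f(t,p)$. Thus every selection has a pair of multipliers with $\lambda=0$.

### 7.3. Families of bounded size: proof of Theorem 4

In $\mathbb R^3$ put
$$D=\{(-2z,0,1+y):z^2\le y\le1\},\qquad \gamma(u)=\int_0^u\Big(2\sin\frac1v,\ 0,\ -\sin^2\frac1v\Big)dv ,$$
and define
$$F(t,x)=\begin{cases}\{-|x_1|e_3\},&t\in[0,1)\cup[3,4],\\ -x_2^+D,&t\in[1,2),\\ \{-\gamma(x_2)\},&t\in[2,3).\end{cases}$$
Again $F(t,0)=\{0\}$. Given $m$, let $\delta=1/(8m^2)$ and take the cost $x_3(0)-x_3(4)-(1+\delta)x_2(4)$. For $\lambda=1$ the transversality condition is
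$$p(0)=(0,0,1),\qquad p(4)=(0,1+\delta,1).$$

If $p=(a,p_2,1)$ with $|a|\le1$, and $\theta=(-2z,0,1+y)\in D$, then

$$\theta\cdot p\ge1-a^2+(a-z)^2,\qquad \min_{\theta\in D}\theta\cdot p=1-a^2 .\tag{7.4}$$

*The Hamiltonian inclusion.* By (3.2), $p_3\equiv1$, and $p_1$ equals a constant $a\in[-1,1]$ on $[1,3]$. The coordinate $p_2$ is constant outside $[1,3]$. It satisfies $\dot p_2\le1-a^2$ on $[1,2]$, and $\dot p_2\le\max_z(2za-z^2)=a^2$ on $[2,3]$. Hence $p_2(4)\le1$, and the zero arc is not a Hamiltonian extremal.

*The selections.* Let $f^1,\dots,f^m$ be selections, and let $t\in[1,2)$. They vanish for $x_2\le0$, so $0\in P_{f^i}(t,p)$.

Average $\nabla_x(-p\cdot f^i)$ over the box $[0,r]\times[0,r^2]\times[0,r]$. As $f^i=O(r^2)$ there, the first and third components of the average are $O(r)$. The second equals $\theta_r\cdot p$ for some $\theta_r\in D$ independent of $p$. As in §7.1, we get measurable $\theta^i(t)\in D$ with

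$$[0,1]\,(\theta^i(t)\cdot p)\,e_2\subset P_{f^i}(t,p)\qquad\text{for all }p.\tag{7.5}$$

Let $-2z_i(t)$ be the first coordinate of $\theta^i(t)$. For each $t$, at least half of the interval $[-1,1]$ lies at distance at least $1/(2m)$ from all the $z_i(t)$. By Fubini's theorem there is an $a\in[-1,1]$ such that
$$\int_1^2\min_i\,(a-z_i(t))^2\,dt\ge\delta .$$

We can now construct a common adjoint arc.

1. On $[0,1]$ take $\dot p=ae_1$.
2. On $[1,2]$ take $\dot p=\beta\min_i(\theta^i(t)\cdot p)\,e_2$. The right side does not involve $p_2$. By (7.4), the constant $\beta\in(0,1]$ can be chosen so that $p_2(2)=1-a^2+\delta$.
3. On $[2,3]$ take $\dot p=a^2e_2$.
4. On $[3,4]$ take $\dot p=-ae_1$.

The second step is allowed for all $m$ selections by (7.5). On the other intervals $F$ is single valued. The first and fourth steps are allowed because $\partial_c|\cdot|(0)=[-1,1]$, and the third because $\sin(1/v)=a$ for arbitrarily small $v$. The arc ends at $(0,1+\delta,1)$, as required. ∎

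### 7.4. The implication in Theorem 2(a) is strict

Take $n=1$, $T=1$, $F(x)=[-|x|,|x|]$, free end points, and the cost $x(0)-2x(1)$. The Euler inclusion along the zero arc is $|\dot p|\le|p|$, and $p(t)=2^t$ satisfies it together with (2.2). For the selection $f=0$, the adjoint arc must be constant, and (2.2) forces $\lambda=0$ and $p=0$. So the zero arc is an Euler extremal but not a selection extremal. This is the type of discrepancy found for (1.1) in [6].

Thus, under (A₁) and (A₂), the test by selections is strictly stronger than the Euler condition on the class of arcs whose normal cones have dimension at most one. Once dimension two is admitted, neither test implies the other.
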